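# NEAR OPTIMALITY OF NEWTON'S METHOD FOR UNIFORMLY REGULAR CONSTRAINTS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a logarithmic factor, the worst-case number of evaluations, over all dimensions, needed to halve the violation of uniformly regular constraints. Let $\sigma$ be the modulus of regularity, $L$ the Lipschitz constant of the Jacobian, $\Delta$ the initial violation, and $\kappa=L\Delta/\sigma^2$. It is known that damped Newton methods reach quadratic convergence in $O(\kappa)$ steps. We show that order $\kappa/\log\kappa$ evaluations are necessary, even for randomized methods that use derivatives of all orders. The hard problems are square systems of dimension polynomial in $\kappa$. They have a unique solution, and the singular values of their Jacobians lie everywhere in $[\sigma,\chi\sigma]$, with $\chi=O(\log^{5/2}\kappa)$. Some growth of $\chi$ is necessary: for square systems with fixed $\chi$ we give a method that reaches quadratic convergence in $O(\kappa^{1-c/\chi^2})$ evaluations.

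**Key words.** exact penalty functions, Newton's method, nonlinear equations, oracle complexity

**AMS(MOS) subject classifications.** 65H10, 90C30, 90C60

## 1. Introduction

The theory of exact penalty functions uses regularity assumptions of two kinds. Regularity *at the solutions* makes the global minimizers of the penalty function agree with those of the constrained problem. Regularity *throughout a region*, infeasible points included, excludes spurious critical points, so that a local minimization leads to feasibility. Di Pillo and Grippo [5] made this distinction systematic, with the extended Mangasarian–Fromovitz constraint qualification (EMFCQ) in the second role. Assumptions of the second kind remain basic in later work (see, e.g., [6] and [15]).

Such an assumption guarantees that a single unconstrained minimization succeeds. Here we ask what that minimization must cost, and whether a better penalty function, or any other device, can make it cheaper.

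The most structured case is a square system $h(x)=0$ with $\|Dh(x)^{-1}\|\le1/\sigma$ everywhere. Then $h$ is a diffeomorphism and the feasible set is one point. If $Dh$ is $L$-Lipschitz and the initial residual is $\Delta$, damped Newton methods reach quadratic convergence in $O(\kappa)$ steps, where $\kappa=L\Delta/\sigma^2$ (see [11] and [13]). Up to logarithmic factors, the exponent of $\kappa$ can be lowered to $2/3$ if $h$ is strongly monotone [8], [9], and to $2/7$ if $h$ is the gradient of a strongly convex function (see [2], which also contains lower bounds). It is natural to ask whether global invertibility alone permits such an acceleration.

The lower bounds known to us do not decide this. Those of [4] and [16] concern the minimization of one scalar function, and that of [17] counts evaluations of the objective. Neither these constructions nor the fixed point problems of [7] supply a hard system with a uniformly invertible Jacobian. Invertibility is a serious restriction on a construction. A homeomorphism that is altered only on a hidden set must keep the image of that set, so its zero cannot be moved into the set from outside.

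We prove that, when the dimension is unrestricted, the exponent of $\kappa$ is one. Every method based on pointwise evaluations needs order $\kappa/\log\kappa$ of them to halve the residual of some square system, whose dimension is polynomial in $\kappa$. The corresponding statement holds for every order of smoothness. The hard systems are well conditioned: the ratio $\chi$ between the upper and lower bounds on their singular values is $O(\log^{5/2}\kappa)$. In the other direction, we show that for square systems with fixed $\chi$ the exponent is strictly less than one.

We take from [4], [10], and [14] the technique of hiding a chain of directions that can only be found in sequence. The new ingredient is the map itself, a binary tree of three-variable diffeomorphisms. Derivatives passed from one level of the tree to the next are never amplified, either by the map or by its inverse.

Section 2 collects the assumptions and some lemmas. In § 3 we define the admissible methods and recall the upper bound. In § 4 we give sufficient conditions for a lower bound, and in § 5 we construct maps that satisfy them. Section 6 treats systems with bounded $\chi$.

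Only evaluations are counted. We do not remove the logarithmic gap, and we claim no lower bound in fixed dimension.

## 2. Problem statement, notation and preliminary results

We consider the problem

$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } g(x)\le0,\quad h(x)=0,$$

with $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$, and starting point $x=0$. Vector norms are Euclidean, $\|D^jF\|$ is the norm of the $j$th derivative as a multilinear map, and a prime on a vector or matrix denotes transposition. We put

$$\varphi(x):=\|(g^+(x),h(x))\|,\qquad \Delta:=\varphi(0),\qquad I_+(x):=\{i:g_i(x)\ge0\}.$$

Thus $f+\varphi/\varepsilon$ is the penalty function $J_2$ of [5]. An integer $r\ge1$ is fixed throughout. The letters $c$ and $C$ denote positive constants that depend only on $r$ and may change between occurrences.

*Assumption* (A1). There is $\sigma>0$ such that, for all $x\in\mathbb R^n$, all $u_i\ge0$, $i\in I_+(x)$, and all $v\in\mathbb R^p$,

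$$\Big\|\sum_{i\in I_+(x)}u_i\nabla g_i(x)+\sum_{j=1}^pv_j\nabla h_j(x)\Big\|\ge\sigma\|(u,v)\|.$$

*Assumption* (A2). The $r$th derivative of $(g,h)$ is $L$-Lipschitz on $\mathbb R^n$.

Assumption (A1) is the uniform version of the EMFCQ. With these assumptions we associate the number

$$\kappa:=\Delta L^{1/r}/\sigma^{1+1/r},$$

which does not change when the variables or the constraints are multiplied by a positive constant. Our main results concern the following special case.

*Assumption* (A3). We have $m=0$, $p=n$, and $\|Dh(x)\|\le\chi\sigma$ for all $x$.

In this case (A1) says that $\|Dh(x)^{-1}\|\le1/\sigma$. We recall Hadamard's theorem [12, Thm. 5.3.10].

LEMMA 1. *If $h:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and $\|Dh(x)^{-1}\|\le1/\sigma$ for all $x$, then $h$ is a diffeomorphism onto $\mathbb R^n$. Consequently $\|h(x)-h(y)\|\ge\sigma\|x-y\|$.*

For general constraints we use a standard descent property.

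LEMMA 2. *Let* (A1) *hold and let $0<a\le\varphi(x)$. Then some $y$ satisfies $\varphi(y)\le\varphi(x)-a$ and $\|y-x\|\le a/\sigma$.*

*Proof.* Where $\varphi>0$, it is differentiable and $\|\nabla\varphi\|\ge\sigma$. For $0<\bar\sigma<\sigma$, let $y$ minimize $\max[\varphi(y),\varphi(x)-a]+\bar\sigma\|y-x\|$. Comparison with $x$ gives $\bar\sigma\|y-x\|\le a$. If $\varphi(y)>\varphi(x)-a$, minimality gives $\|\nabla\varphi(y)\|\le\bar\sigma$, which is impossible. Now let $\bar\sigma\to\sigma$ and take a limit point. □

We write the chain rule as

$$D^j(F\circ V)=DF\cdot D^jV+R_j,\tag{1}$$

where $R_j$ is a sum of terms $D^iF[D^{j_1}V,\dots,D^{j_i}V]$ with $i\ge2$ and $j_1+\dots+j_i=j$. The number of terms depends only on $j$.

A smooth map is called *$\gamma$-bounded* if its derivatives of orders $1,\dots,r+1$ have norm at most $\gamma$. The *perspective* of $F$ is $\hat F(x,\lambda):=\lambda F(x/\lambda)$, always considered for $\lambda\ge1$. The perspective of a composition is obtained by composing the perspectives at the same $\lambda$.

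LEMMA 3. (a) *If $F$ consists of maps $F_i$ acting on disjoint groups of variables, then $\|D^jF\|\le\max_i\|D^jF_i\|$ for $j\ge1$.*

(b) *A composition of $K$ maps, each $\gamma$-bounded, is $\gamma_1^K$-bounded, where $\gamma_1$ depends only on $\gamma$ and $r$.*

(c) *If $F\in C^\infty(\mathbb R)$ and $F''$ has compact support, then every derivative of $\hat F$ of positive order is bounded.*

*Proof.* Part (a) follows from $\sum_i\prod_{k=1}^j\|v_{k,i}\|^2\le\prod_{k=1}^j\|v_k\|^2$, where $v_{k,i}$ is the $i$th group of $v_k$.

For (b), take $\gamma\ge1$. If $\|D^jV\|\le a^j$ for $1\le j\le r+1$, then (1) gives $\|D^j(F\circ V)\|\le(C\gamma a)^j$, and we iterate.

For (c), a derivative of $\hat F$ of order $j$ is homogeneous of degree $1-j\le0$. On the line $\lambda=1$ it is continuous and constant near each end, and hence bounded. □

## 3. Definition of local methods and an upper bound

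The following definition is wide enough to cover the minimization of any of the penalty functions in [5].

DEFINITION 1. A *local method of width $b$* works in rounds. In each round it selects $b$ points of $\mathbb R^n$ and receives the values and all existing derivatives of the problem functions at these points. The selection is an arbitrary measurable function of the earlier answers and of a random seed. The method may know the dimensions and the constants $\sigma,L,\Delta,\chi$.

A final output is regarded as a point selected in one further round. For $b=1$, rounds are simply evaluations.

Let $\varphi_x(d)$ be obtained from $\varphi(x+d)$ by replacing $(g,h)$ with its Taylor polynomial of order $r$ at $x$, and consider the iteration

$$x_{k+1}=x_k+d_k,\qquad d_k\in\arg\min_d\Big\{\varphi_{x_k}(d)+\frac L2\|d\|^{r+1}\Big\},\qquad x_0=0.\tag{2}$$

For $r=1$ and $m=0$ this is Nesterov's modification of Newton's method [11]. The next proposition is a routine extension of his bound, included for comparison.

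PROPOSITION 1. *Let* (A1) *and* (A2) *hold, and put $\rho_k:=\varphi(x_k)L^{1/r}/\sigma^{1+1/r}$. Then $\rho_k\le1/2$ for $k\ge4\kappa$, and $\rho_{k+1}\le\rho_k^{r+1}$ for all $k$.*

*Proof.* By Taylor's theorem, $|\varphi(x+d)-\varphi_x(d)|\le(L/2)\|d\|^{r+1}$. Hence $\varphi(x_{k+1})\le\varphi(y)+L\|y-x_k\|^{r+1}$ for every $y$. Lemma 2 then gives

$$\rho_{k+1}\le\rho_k-a+a^{r+1}\quad\text{for all }a\in[0,\rho_k].$$

Since $\rho_0=\kappa$, the assertions follow from the choices $a=0$, $a=1/2$, and $a=\rho_k$. □

## 4. Sufficient conditions for a lower bound

In this section we reduce the lower bound to the construction of a single map $G:\mathbb R^\nu\to\mathbb R^\nu$. Let $P_j$ be the projection that sets to zero the coordinates of index greater than $j$, and put

$$\mathcal C_j(\delta):=\{\xi\in\mathbb R^\nu:|\xi_i|<\delta\text{ for all }i>j\}.$$

THEOREM 1. *Let $G(\xi)=\Lambda\xi+N(\xi)$ be of class $C^\infty$, with $\Lambda$ diagonal. Let $0<\delta\le1$ and $w,\Gamma_0,\dots,\Gamma_3\ge1$, and assume the following.*

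(a$_1$) *$N=0$ on $\mathcal C_0(\delta)$, and $N(\xi)=P_{j+2}N(P_{j+2}\xi)$ on $\mathcal C_j(\delta)$ for every $j\ge0$.*

(a$_2$) *$G_1(\xi)\le w$ whenever $|\xi_\nu|<\delta$.*

(a$_3$) *$\|DG^{-1}\|\le\Gamma_0$, $\|DG\|\le\Gamma_1$, and $\|D^{r+1}G\|\le\Gamma_2$ everywhere.*

(a$_4$) *$\hat G$ is $\Gamma_3$-bounded.*

*Then for every $b$ there is a dimension $n\le Cb\nu^3\Gamma_0^2(\Gamma_3+w)^2/\delta^2$ with the following property. For every local method of width $b$ there is a $C^\infty$ map $h:\mathbb R^n\to\mathbb R^n$ with*

$$\|Dh^{-1}\|\le2\Gamma_0,\quad\|Dh\|\le2\Gamma_1,\quad\|D^{r+1}h\|\le2\Gamma_2,\quad\|h(0)\|=6w,\tag{3}$$

*such that, with probability at least $0.99$, every point $x$ selected in the first $\lceil\nu/2\rceil$ rounds satisfies $\|h(x)\|\ge4w$.*

*Proof.* Let $R:=C_1\Gamma_0(\Gamma_3+w)$, where $C_1\ge20$ is fixed below. Let $d:=\lceil100b\nu^2R^2/\delta^2\rceil$ and $n:=\nu d$. Choose independent vectors $q_1,\dots,q_\nu$, uniformly distributed on the unit sphere of $\mathbb R^d$, and define the isometry

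$$Q\xi:=(\xi_1q_1,\dots,\xi_\nu q_\nu)\in\mathbb R^n.$$

Let $\bar\Lambda$ multiply the $i$th block of $\mathbb R^n$ by $\Lambda_{ii}$. With $\lambda(x):=(1+\|x\|^2/R^2)^{1/2}$, put

$$h(x):=\bar\Lambda x+\lambda(x)\,QN\big(Q'x/\lambda(x)\big)-6wQe_1.\tag{4}$$

The compression $x/\lambda(x)$ comes from [4]. The outer factor $\lambda(x)$ is needed here to preserve invertibility.

We verify (3) first. By (a$_1$), $h(0)=-6wQe_1$. We can write $h(x)=\Phi(x,\lambda(x))-6wQe_1$, where

$$\Phi(x,\lambda):=Q\hat G(Q'x,\lambda)+\bar\Lambda(I-QQ')x.$$

The matrix $D_x\Phi$ acts as $DG(Q'x/\lambda)$ on the range of $Q$ and as $\bar\Lambda$ on its orthogonal complement. Since $\Lambda=DG(0)$ and $\lambda\ge1$, the map $\Phi(\cdot,\lambda)$ satisfies the three bounds in (a$_3$).

The derivatives of $\lambda(x)$ of orders $1,\dots,r+1$ are at most $C/R$. Every term of $D^jh-D_x^j\Phi$ contains one of them and a derivative of $\hat G$. Therefore, for $C_1$ sufficiently large,

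$$\|D^jh-D_x^j\Phi\|\le C\Gamma_3/R\le1/(2\Gamma_0),\qquad j=1,\dots,r+1.$$

This proves (3).

Next we show that, with $\xi(x):=Q'x/\lambda(x)$,

$$|\xi_\nu(x)|<\delta\quad\text{implies}\quad\|h(x)\|\ge4w.\tag{5}$$

If $\lambda(x)\le2$, then (a$_2$) gives $(Qe_1)'h(x)=\lambda(x)G_1(\xi(x))-6w\le-4w$. If $\lambda(x)>2$, then $\|x\|>R$, and Lemma 1 gives $\|h(x)\|\ge R/(2\Gamma_0)-6w\ge4w$.

Finally, let $h^k$ be defined by (4) with $P_{2k}\circ N\circ P_{2k}$ in place of $N$. This map depends only on the $q_i$ with $i\le2k$. Consider an auxiliary run of the method in which round $k$ is answered with $h^k$. A point $x$ selected in round $k$ of this run is independent of $q_i$ for $i>2k-2$. As $\|x/\lambda(x)\|\le R$, Chebyshev's inequality gives

$$\operatorname{Prob}\{|\xi_i(x)|\ge\delta\}\le R^2/(d\delta^2),\qquad i>2k-2.$$

The first $\lceil\nu/2\rceil$ rounds involve at most $b\nu^2$ such events. With probability at least $0.99$ none of them occurs.

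In that case, for each point $x$ of round $k$, the vector $\xi(x)$ lies in the open set $\mathcal C_{2k-2}(\delta)$. By (a$_1$), $h=h^k$ near $x$. By induction on $k$, the auxiliary run coincides with the true run on $h$. Since $2k-2<\nu$, (5) applies to all its points.

The probability was taken over both $Q$ and the seed, so the same bound holds for some fixed $Q$. □

Conditions (a$_1$) and (a$_2$) say that each round uncovers at most two directions, and that $G_1$ cannot exceed $w$ until the last one is found. To approach the bound of Proposition 1, we need $w=O(\nu)$ while $\Gamma_0$ and $\Gamma_2$ remain nearly constant.

## 5. Systems that require nearly $\kappa$ evaluations

Fix functions $\omega,\eta\in C^\infty(\mathbb R)$, with derivatives in $[0,1]$, such that

$$\omega(t)=t\ \text{ for }t\le-1,\qquad\omega(t)=0\ \text{ for }t\ge1,$$

$$\eta(z)=z\ \text{ for }|z|\le1,\qquad\eta'(z)=0\ \text{ for }|z|\ge2.$$

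Thus $\omega\le0$ is a smoothing of $\min[t,0]$. We also use the translates

$$\omega_+(t):=3+\omega(t-3),\qquad\omega_-(t):=-4+\omega(t+4).$$

We define the *switch* $S:(s,z,t)\mapsto(u,y_1,y_2)$ by

$$\begin{aligned}&e:=s-t-\eta(z),\qquad v:=z+\omega(e),\qquad u:=t+\omega_+(v),\\&y_1:=\omega_-(v)+\omega_+(v)-v-e,\qquad y_2:=u-v.\end{aligned}\tag{6}$$

The inputs $s$ and $t$ will measure the progress made on two smaller systems. While $s$ is low and $z,t$ are small, $u$ equals $s$ and the second system is invisible. To raise $u$ further, $t$ must be raised. The variable $z$ allows $u$ and $t$ to grow at fixed $y_1,y_2$ without any further change in $s$.

PROPOSITION 2. *The map $S$ is a $C^\infty$ diffeomorphism of $\mathbb R^3$, and $S$, $S^{-1}$, $\hat S$ are $C$-bounded. Moreover:*

(a) *$S$ is the identity where $|z|\le1$ and $s-t\le-5$;*

(b) *$u\le t+3$ everywhere;*

(c) *$|\partial u/\partial s|+|\partial u/\partial t|=1$ everywhere;*

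(d) *the inverse map satisfies $|\partial s/\partial u|+|\partial t/\partial u|\le1$ everywhere.*

*Proof.* Equations (6) are solved uniquely, in succession, by

$$\begin{aligned}&v=u-y_2,\qquad t=u-\omega_+(v),\qquad e=\omega_-(v)+\omega_+(v)-v-y_1,\\&z=v-\omega(e),\qquad s=y_2-y_1+\omega_-(v)+\eta(z).\end{aligned}\tag{7}$$

The bounds on the derivatives follow from Lemma 3(b) and (c).

In the region of (a) we have $e=s-t-z\le-4$, so $v=s-t\le-5$ and $\omega_\pm(v)=v$. This gives $(u,y_1,y_2)=(s,z,t)$. Part (b) follows from $\omega_+\le3$. For (c), note that $\partial u/\partial s=\omega_+'(v)\omega'(e)\in[0,1]$ and $\partial u/\partial t=1-\partial u/\partial s$.

For (d), differentiation of (7) gives

$$\frac{\partial t}{\partial u}=1-\omega_+'(v),\qquad\frac{\partial s}{\partial u}=\omega_-'(v)+\eta'(z)\big[1-\omega'(e)\big(\omega_-'(v)+\omega_+'(v)-1\big)\big].$$

If $v>2$, then $z\ge v>2$, so $\eta'(z)=\omega_-'(v)=0$. Hence $\partial s/\partial u=0$ and (d) holds.

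If $v\le2$, then $\omega_+'(v)=1$, so $\partial t/\partial u=0$ and

$$\frac{\partial s}{\partial u}=\omega_-'(v)+\eta'(z)\big[1-\omega'(e)\omega_-'(v)\big].$$

This lies in $[0,1]$ if $\omega_-'(v)$ or $\eta'(z)$ vanishes. Otherwise $v<-3$ and $z>-2$, so $\omega(e)=v-z<-1$, which forces $\omega'(e)=1$. The expression then equals $1-(1-\omega_-'(v))(1-\eta'(z))\in[0,1]$. □

We use the switch at increasing scales. Put $w_0:=1$ and, for $\ell\ge1$,

$$\zeta_\ell:=(3/2)^\ell,\qquad\theta_\ell:=w_{\ell-1}+6\zeta_\ell,\qquad w_\ell:=2w_{\ell-1}+9\zeta_\ell.$$

Then

$$2^{-\ell}w_\ell=1+9\sum_{j=1}^\ell(3/4)^j\le28.\tag{8}$$

With $a_\ell:=(\theta_\ell,0,0)$, let $S_\ell(X):=a_\ell+\zeta_\ell S((X-a_\ell)/\zeta_\ell)$ for $X\in\mathbb R^3$. This map retains properties (c) and (d). Properties (a) and (b) give

$$S_\ell(s,z,t)=(s,z,t)\quad\text{if }s\le w_{\ell-1},\ |z|\le1,\ |t|\le1,\tag{9}$$

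$$u\le w_\ell\quad\text{if }t\le w_{\ell-1}.\tag{10}$$

We now define diffeomorphisms $H^\ell$ of $\mathbb R^{\nu_\ell}$, where $\nu_\ell:=2^{\ell+1}-1$. The map $H^0$ is the identity of $\mathbb R$. For $\ell\ge1$, write $\xi=(\xi^-,z,\xi^+)$ with $\xi^\pm\in\mathbb R^{\nu_{\ell-1}}$. To obtain $H^\ell(\xi)$, first form

$$\big(H^{\ell-1}(\xi^-),\,z,\,H^{\ell-1}(\xi^+)\big).$$

Then apply $S_\ell$, in place, to the entries in positions $1$, $\nu_{\ell-1}+1$, and $\nu_{\ell-1}+2$. These entries are $s=H_1^{\ell-1}(\xi^-)$, $z$, and $t=H_1^{\ell-1}(\xi^+)$.

PROPOSITION 3. *The map $H^\ell$ satisfies* (a$_1$) *and* (a$_2$) *with $\Lambda=I$, $\delta=1$, and $w=w_\ell$.*

*Proof.* The case $\ell=0$ is immediate, and we proceed by induction. Write $N^\ell(\xi):=H^\ell(\xi)-\xi$.

If the last coordinate of $\xi$ has modulus less than one, then $t\le w_{\ell-1}$, and (a$_2$) follows from (10).

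Let $\xi\in\mathcal C_j(1)$ with $j<\nu_{\ell-1}$. The last coordinate of $\xi^-$ has modulus less than one, so $s\le w_{\ell-1}$. Also $|z|<1$ and $H^{\ell-1}(\xi^+)=\xi^+$, so $|t|<1$. By (9),

$$N^\ell(\xi)=(N^{\ell-1}(\xi^-),0,0).$$

Since $P_{j+2}\xi$ also belongs to $\mathcal C_j(1)$, the induction hypothesis gives (a$_1$) for these $j$, including the vanishing of $N^\ell$ on $\mathcal C_0(1)$.

Now let $\xi\in\mathcal C_j(1)$ with $j\ge\nu_{\ell-1}$. The copy of $H^{\ell-1}$ acting on $\xi^+$ leaves the positions beyond $j+2$ unchanged, and its other outputs do not depend on them. For $j=\nu_{\ell-1}$ this holds because that copy acts as the identity. For larger $j$ it is the induction hypothesis. The remaining operations involve only positions up to $\nu_{\ell-1}+2\le j+2$. This proves (a$_1$). □

Fix a depth $K\ge1$. We can describe $H^K$ by levels. Let $\xi^{(0)}$ collect the $2^K$ coordinates that enter copies of $H^0$, and let $\xi^{(\ell)}$ collect those that enter copies of $S_\ell$ as the variable $z$. Then

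$$U^0=\xi^{(0)},\qquad(U^\ell,Y^\ell)=T_\ell(U^{\ell-1},\xi^{(\ell)}),\quad\ell=1,\dots,K,$$

where $T_\ell$ consists of $2^{K-\ell}$ copies of $S_\ell$ acting on disjoint variables. Here $U^\ell$ collects their outputs $u$, and $Y^\ell$ their outputs $y_1,y_2$. The first component of $H^K$ is $U^K$, and the other components are those of $Y^1,\dots,Y^K$.

By Proposition 2 and Lemma 3(a), the map $T_\ell$ satisfies

$$\Big\|\frac{\partial U^\ell}{\partial U^{\ell-1}}\Big\|\le1,\qquad\|D^jT_\ell\|\le C\zeta_\ell^{1-j},\quad j=1,\dots,r+1,\tag{11}$$

and its inverse satisfies

$$\Big\|\frac{\partial U^{\ell-1}}{\partial U^\ell}\Big\|\le1,\qquad\|DT_\ell^{-1}\|\le C.\tag{12}$$

Let $A$ be the diagonal matrix that multiplies the coordinates of level $\ell$ by $\ell+1$, and let $B:=\operatorname{diag}(1,\sqrt K,\dots,\sqrt K)$. We define

$$G(x):=BH^K(Ax).$$

PROPOSITION 4. *The map $G$ satisfies* (a$_1$)–(a$_4$) *with $\Lambda=BA$, $\delta=1/(K+1)$, $w=w_K$, and*

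$$\Gamma_0=C,\qquad\Gamma_1=CK^{5/2},\qquad\Gamma_2=CK,\qquad\Gamma_3=C^K.$$

*Proof.* Conditions (a$_1$) and (a$_2$) follow from Proposition 3. In what follows $\xi=Ax$, and $U^\ell$, $Y^\ell$, and $V^\ell:=(U^{\ell-1},\xi^{(\ell)})$ are regarded as functions of $x$.

Consider first the inverse. Let $dx$ be a tangent vector with $\|DG(x)\,dx\|\le1$. The definition of $B$ and the Cauchy–Schwarz inequality give

$$|dU^K|\le1,\qquad\sum_{\ell=1}^K\|dY^\ell\|\le1.$$

By (12), $\|dU^{\ell-1}\|\le\|dU^\ell\|+C\|dY^\ell\|$. Hence $\|dU^\ell\|\le C$ for all $\ell$, and (12) then gives $\|d\xi^{(\ell)}\|\le C$. Therefore

$$\|dx\|^2=\sum_{\ell=0}^K(\ell+1)^{-2}\|d\xi^{(\ell)}\|^2\le C,$$

which is the bound $\Gamma_0$.

For an arbitrary $dx$, (11) gives $\|dU^\ell\|\le\|dU^{\ell-1}\|+C(\ell+1)\|dx^{(\ell)}\|$. Summing and using the Cauchy–Schwarz inequality, we obtain

$$\|DU^\ell\|,\ \|DV^\ell\|,\ \|DY^\ell\|\le C(\ell+1)^{3/2}.\tag{13}$$

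Since

$$\|D^jG\|^2\le\|D^jU^K\|^2+K\sum_{\ell=1}^K\|D^jY^\ell\|^2,\tag{14}$$

the bound $\Gamma_1$ follows.

We next show, by induction on $j=2,\dots,r+1$, that $\|D^jU^\ell\|$ and $\|D^jY^\ell\|$ are at most $C$ for all $\ell$. Apply (1) to $T_\ell\circ V^\ell$, noting that $D^jV^\ell=(D^jU^{\ell-1},0)$ for $j\ge2$. Each term of $R_j$ contains a derivative of $T_\ell$ of order at least two, and derivatives of $V^\ell$ of order less than $j$. By (11), (13), and the induction hypothesis,

$$\|R_j\|\le\beta_\ell:=C\zeta_\ell^{-1}(\ell+1)^{3j/2}.$$

Using (11) again, we get

$$\|D^jU^\ell\|\le\|D^jU^{\ell-1}\|+\beta_\ell,\qquad\|D^jY^\ell\|\le C\|D^jU^{\ell-1}\|+\beta_\ell.$$

As $D^jU^0=0$ and $\sum_\ell\beta_\ell\le C$, the induction is complete. Now (14) gives $\Gamma_2$.

It remains to verify (a$_4$). We have

$$\hat S_\ell(X,\lambda)=\lambda a_\ell+\hat S(X-\lambda a_\ell,\zeta_\ell\lambda).$$

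There are $2^{K-\ell}$ such maps at level $\ell$, and $\theta_\ell,\zeta_\ell\le C2^\ell$. Hence $\hat T_\ell$ is $C$-bounded as a function of $(V^\ell,2^K\lambda)$. Carry $2^K\lambda$ and the unused coordinates unchanged through each level. Lemma 3(b) then shows that $\hat H^K$ is $C^K$-bounded in these variables. Returning to $\lambda$ and inserting $A$ and $B$ only increases the constant $C$. □

We can now state the main result.

THEOREM 2. *For every $r\ge1$ there are constants $c,C>0$ with the following property. Let $\sigma,L,\Delta>0$ and $\chi$ be such that $\kappa\ge C$ and $\chi\ge C$, and let $b\ge1$. Then, in some dimension $n\le b\kappa^C$, for every local method of width $b$ there is a $C^\infty$ system $h(x)=0$ satisfying* (A1)–(A3), *with $\|h(0)\|=\Delta$, on which the following holds with probability at least $0.99$. Every point $x$ selected in the first*

$$c\,\min\left\{\frac{\kappa}{(\log\kappa)^{1/r}},\ \exp\big(c\chi^{2/5}\big)\right\}\tag{15}$$

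*rounds satisfies $\|h(x)\|\ge2\Delta/3$.*

*Proof.* Apply Theorem 1 to the map of Proposition 4. We obtain systems $h_0$, in a dimension at most $bC^K$, for which the conclusion holds during $2^K$ rounds. By (3) and (8), their constants $\sigma_0,L_0,\Delta_0$ give

$$\kappa_0\le C_2\,2^KK^{1/r},\qquad\chi_0\le C_2K^{5/2},$$

where $C_2\ge1$ depends only on $r$. Let $K$ be the largest integer for which these two right-hand sides are at most $\kappa$ and $\chi$, respectively. Then $K\ge1$ and $2^K\le\kappa$. Since one of the inequalities fails for $K+1$, the number $2^K$ is at least (15).

Finally, put $h(x):=a\,h_0(x/\tau)$, with $a:=\Delta/\Delta_0$ and $\tau:=a\sigma_0/\sigma$. Then (A1) and (A3) hold, $\|h(0)\|=\Delta$, and

$$\|D^{r+1}h\|\le aL_0/\tau^{r+1}=L(\kappa_0/\kappa)^r\le L.$$

A local method for $h$ induces one for $h_0$, and the assertion follows. □

If $\chi\ge C\log^{5/2}\kappa$, the bound (15) is of order $\kappa/(\log\kappa)^{1/r}$. Thus the first estimate of Proposition 1 is optimal up to the factor $(\log\kappa)^{1/r}$. This holds for the whole class defined by (A1) and (A2), and also for its subclass of square systems.

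To see what this means for exact penalties, take $f=0$ and the constraints of Theorem 2. The sets $\{x:\|h(x)\|^2\le\alpha_0\}$ are compact, and all the constraint qualifications of [5] hold everywhere. The functions $J_2$ and $W$ of that paper reduce to $\|h\|/\varepsilon$ and $\|h\|^2/\varepsilon$. For every $\varepsilon>0$, their only critical point is the solution. The cost (15) therefore cannot be attributed to spurious minimizers or to the choice of $\varepsilon$. No other penalty function computed from pointwise data can avoid it.

## 6. Square systems with bounded condition number

If $h$ is $\sigma$-strongly monotone and $\chi\sigma$-Lipschitz, the iteration $x\mapsto x-h(x)/(\chi^2\sigma)$ reaches the region of quadratic convergence in $O(\chi^2\log(\chi\kappa))$ steps. By Theorem 2, no bound polynomial in $\chi$ and $\log\kappa$ is possible without monotonicity. We show here that a bound on $\chi$ nevertheless lowers the exponent of $\kappa$.

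We assume (A1)–(A3) with $r=1$. After replacing $h(x)$ with $(L/\sigma^2)h(\sigma x/L)$, we have $\sigma=L=1$ and $\|h(0)\|=\kappa$. By Lemma 1, $\psi:=h^{-1}$ is $1$-Lipschitz. Put

$$\gamma:=(16\chi)^{-2},\qquad\tau:=\gamma/40,\qquad\alpha:=1-\gamma/8.$$

The following procedure uses the secant predictor of continuation methods [1], and calls itself as the corrector. Given a point $x$ at which $h$ and $Dh$ have been evaluated, and a target $y$, it returns an evaluated point $\bar x$ with $\|h(\bar x)-y\|\le\tau$.

*Procedure* SOLVE$(x,y)$. Let $\rho:=\|h(x)-y\|$.

1. If $\rho\le1$, apply Newton's method to the equation $h=y$ until the residual is at most $\tau$, and return the result.
2. Otherwise, let $x_1:=$ SOLVE$(x,(h(x)+y)/2)$, and evaluate at $x_2:=2x_1-x$.
3. If $\|h(x_2)-y\|\le\rho/8$, return SOLVE$(x_2,y)$. If not, return SOLVE$(x_1,y)$.

Each inner call has residual at most $3\rho/4$, so the recursion is finite. Let $M(x,y)$ be the number of calls in it that end at step 1, and for $\rho>0$ define

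$$E(x,y):=\|\psi(y)-x\|^2/\rho^2\in[0,1].$$

The analysis rests on the fact that a Lipschitz curve cannot bend at every scale. This midpoint argument is familiar from the affine approximation of Lipschitz maps [3].

PROPOSITION 5. *If $\rho\ge1/8$, then $M(x,y)\le3\rho^\alpha(4-E(x,y))$.*

*Proof.* For $1/8\le\rho\le1$ we have $M=1$, while the right-hand side is at least $9/8$. Let $\rho>1$, and use induction on the depth of the recursion.

Suppose first that $x_2$ is accepted. An inner call whose residual is at most some $\bar\rho\ge1/8$ has $M\le12\bar\rho^\alpha$. This includes calls with residual below $1/8$, for which $M=1$. Since $\alpha\ge0.9$,

$$M(x,y)\le12(2^{-\alpha}+8^{-\alpha})\rho^\alpha\le9\rho^\alpha,$$

which suffices.

Suppose now that $x_2$ is rejected. Let $\tilde x:=\psi((h(x)+y)/2)$, and put

$$d_1:=\tilde x-x,\qquad d_2:=\psi(y)-\tilde x,\qquad E_i:=4\|d_i\|^2/\rho^2\le1.$$

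Since $\|x_1-\tilde x\|\le\tau$, rejection gives

$$\rho/8<\chi\|x_2-\psi(y)\|\le\chi(\|d_1-d_2\|+2\tau).$$

Hence $\|d_1-d_2\|\ge\rho/(16\chi)$. By the parallelogram law,

$$\frac{E_1+E_2}2=\frac{\|d_1+d_2\|^2+\|d_1-d_2\|^2}{\rho^2}\ge E(x,y)+\gamma.\tag{16}$$

The first inner call has residual $\rho/2$, and its value of $E$ is $E_1$. The second has a residual $\bar\rho$ with $|\bar\rho-\rho/2|\le\tau$, so $1/8\le\bar\rho\le(1+2\tau)\rho/2$. Its value $\bar E$ satisfies

$$\bar E^{1/2}\ge\frac{\|d_2\|-\tau}{\rho/2+\tau}\ge E_2^{1/2}-4\tau.$$

It follows that $\bar E\ge E_2-8\tau$, and so $4-\bar E\le(1+3\tau)(4-E_2)$. The induction hypothesis and (16) now give

$$\begin{aligned}M(x,y)&\le3(\rho/2)^\alpha\exp(5\tau)\,(8-E_1-E_2)\\&\le3\rho^\alpha(4-E(x,y))\cdot2^{1-\alpha}\exp(5\tau-\gamma/4).\end{aligned}$$

The last factor equals $2^{\gamma/8}\exp(-\gamma/8)<1$. □

THEOREM 3. *Let* (A1)–(A3) *hold with $r=1$ and $\kappa\ge1$, and let $0<\delta\le1/16$. Given $\sigma$, $L$, and $\chi$, a deterministic method finds a point with $\|h(x)\|\le\delta\sigma^2/L$ using at most*

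$$C\Big(\kappa^{\,1-1/(2048\chi^2)}\log\log(16\chi)+\log\log\frac1\delta\Big)$$

*evaluations of $h$ and $Dh$, where $C$ is an absolute constant.*

*Proof.* In the normalized problem, a Newton step reduces a residual $\rho$ to at most $\rho^2/2$. A call that ends at step 1 therefore uses at most $C\log\log(16\chi)$ evaluations. By Proposition 5, SOLVE$(0,0)$ makes at most $12\kappa^\alpha$ such calls. The recursion tree is binary, so the other calls are fewer in number, and each uses one evaluation of its own. A further $C\log\log(1/\delta)$ Newton steps give the required accuracy. □

For $r=1$, Theorems 2 and 3 show that the conditioning needed to force a nearly linear cost is polylogarithmic in $\kappa$. A lower bound of order $\kappa/\log\kappa$ holds when $\chi\ge C\log^{5/2}\kappa$, and it fails when $\chi\le c(\log\kappa/\log\log\kappa)^{1/2}$. The optimal dependence on $\kappa$ for fixed $\chi$ remains open.
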